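\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\SO}{\sigma_{\mathsf{SO}}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Ot}{\widetilde{O}_d}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1}}

\title{A Near-Tight Memory--Sample Trade-off for\\ Quasi-Monte Carlo from Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
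\begin{titlepage}
\maketitle

\begin{abstract}
Monte Carlo integration needs only random samples and almost no memory, but it converges slowly. Bansal and Jiang \cite{BJ25} showed that random samples also suffice for quasi-Monte Carlo accuracy: one can select $n$ of them with integration error $\widetilde O(\SO(f)/n)$, where $\SO$ is the smoothed-out variation. The Haar analysis of Chen, Jha, and Jiang \cite{CJJ26} derives this guarantee from the discrepancies of dyadic boxes, which the algorithm keeps in memory.

\smallskip
We determine how much of this memory is necessary. Consider one-pass algorithms with $S$ bits of working memory that read $\rho$ samples per output point. For fixed dimension $d$, and $S$ and $\rho$ at least polylogarithmic in the stream length, the optimal mean squared error over functions with $\SO(f)\le 1$ is
\[
\frac{1}{n\cdot\min\{n,\,S\rho^{1/d}\}}
\]
up to polylogarithmic factors. The result has two parts:
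\begin{enumerate}
\item A lower bound, valid for every $\rho\ge1$ and for unlimited computation. In particular, producing the Bansal--Jiang partition of $n^2$ samples in one pass takes $\widetilde\Omega(n)$ bits, and producing just one of its sets takes $\widetilde\Omega(n^{1-1/d})$ bits.
\item Matching algorithms, which accept samples from a moving Cantor-like window. With equal weights, the algorithm is non-explicit and uses a read-only table and exhaustive search. With positive weights of size $\widetilde O(1/n)$, which the lower bound also covers, it is explicit and takes polylogarithmic amortized time per sample.
\end{enumerate}
\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\tableofcontents
\newpage

\section{Introduction}

To estimate the integral $\bar f$ of a function $f$ on $[0,1)^d$, one chooses a finitely supported probability measure $\nu$, called a \emph{rule}, and incurs the error $\err(\nu,f)=\int f\,d\nu-\bar f$. We identify a finite set with the rule that weights its points equally. The Monte Carlo (MC) method uses $n$ independent uniform points and has error of order $n^{-1/2}$. Quasi-Monte Carlo (QMC) methods reach nearly $n^{-1}$ for sufficiently regular $f$, but they traditionally require the freedom to place the points.

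\head{QMC from Random Samples.}
Bansal and Jiang removed this requirement. Their bound is stated in terms of the \emph{smoothed-out variation}
\[
\SO(f)^2=\sum_{\mathbf m\in\mathbb Z^d\setminus\{\mathbf 0\}}|\widehat f_{\mathbf m}|^2\prod_{i=1}^d\max(1,|\mathbf m_i|).
\]

\begin{theorem}[Bansal and Jiang \cite{BJ25}]\label{thm:BJ}
A randomized algorithm can partition $N=n^2$ independent uniform samples into $n$ sets of size $n$, such that each set $A$ satisfies
\begin{equation}\label{eq:BJ}
\E[\err(A,f)^2]\le \Ot(\SO(f)^2/n^2)\qquad\text{for all } f \text{ with } \SO(f)<\infty .
\end{equation}
\end{theorem}

Here and below, $N\ge4$ is the total number of samples, logarithms are in base two, and $\Ot$ and $\widetilde\Omega_d$ hide factors $(\log N)^{C(d)}$. Chen, Jha, and Jiang \cite{CJJ26} identified $\SO$ with a shift-averaged Haar--Besov seminorm, and used this to derive \eqref{eq:BJ} directly from the discrepancies of dyadic boxes. Ezeunala, Jha, and Jiang \cite{EJJ26} then obtained one set satisfying \eqref{eq:BJ} from only $(1+\varepsilon)n$ samples, building on the online thinning method of \cite{DFGR19}.

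\head{The Cost in Memory.}
These algorithms read the samples in a single pass, as MC does. But MC can hand each sample to the user and forget it, whereas they maintain discrepancies for at least $n$ boxes or Haar functions. It is not evident that this is necessary, since the output never has to be stored. With about $n^{d+1}$ samples, for instance, one can simply wait for a sample near each point of a fixed low-discrepancy set. We study the trade-off between memory and samples in the following model.

\begin{definition}[One-Pass Sampler]\label{def:model}
Let $N\ge kn$, $S\ge\log N$, and $\Lambda\ge1$. A one-pass sampler with space $S$ reads independent uniform points $\bx_1,\dots,\bx_N\in[0,1)^d$ in order. Between steps, it retains an $S$-bit state and a buffer of at most $S/\log N$ samples, stored exactly together with their indices.

At step $t$ it updates the state. It then discards, buffers, or \emph{commits} each sample among $\bx_t$ and the buffer. A committed sample leaves the memory and is irrevocably added to one of the rules $\nu_1,\dots,\nu_k$, with a weight in $(0,\Lambda/n]$. These decisions are arbitrary measurable functions of $t$, the state, the buffer, $\bx_t$, and a read-only random tape. At the end, every rule must have at most $n$ points and total weight $1$.
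\end{definition}

The case $\Lambda=1$ is QMC proper: each output is a set of $n$ equally weighted samples. As is usual for branching programs, only working memory is charged. We write
\[
\rho=\frac{N}{kn},\qquad L=\min\{n,\;S\rho^{1/d}\},
\]
so that $\rho$ is the number of samples read per output point.

\head{Our Contribution.}
We show that $L$ is the factor by which a sampler can improve on the MC mean squared error $1/n$.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an absolute constant $c_0>0$ such that for every one-pass sampler, some output $\nu_c$ and some function $f:[0,1)^d\to[0,1]$ with $\SO(f)\le1$ satisfy
\[
\E[\err(\nu_c,f)^2]\ge\frac{c_0}{d\Lambda^2}\cdot\frac1{nL}.
\]
\end{theorem}

\begin{theorem}[Upper Bound]\label{thm:upper}
For every $d$ there is a constant $C$ such that, whenever $S,\rho\ge\log^C N$, there is a one-pass sampler with space $S$ all of whose outputs satisfy
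\[
\E[\err(\nu_c,f)^2]\le\Ot\bigl(\SO(f)^2/(nL)\bigr)\qquad\text{for all } f \text{ with } \SO(f)<\infty .
\]
The sampler can be chosen to have either of the following properties.
\begin{enumerate}
\item[(a)] It has equal weights, that is, $\Lambda=1$.
\item[(b)] It has $\Lambda=\Ot(1)$, is explicit, uses no buffer, and performs $\Ot(1)$ amortized arithmetic operations per sample.
\end{enumerate}
\end{theorem}

The sampler in (a) shows that Theorem~\ref{thm:lower} is nearly tight for equal weights, but it is not efficient. It follows a read-only plan of size $\Ot(n)$, whose existence we prove non-constructively, and it searches its buffer exhaustively. We do not know an efficient version. Note also that Theorem~\ref{thm:upper} does not cover full partitions, where $\rho=1$.

Substituting the relevant values of $\rho$ gives the following.

\begin{corollary}
Fix $d$, and consider equal-weight one-pass samplers whose outputs satisfy \eqref{eq:BJ}.
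\begin{enumerate}
\item Partitioning $n^2$ samples as in Theorem~\ref{thm:BJ} requires space $\widetilde\Omega_d(n)$. So does selecting one set from $O(n)$ samples.
\item For selecting one set from $n^2$ samples, space $n^{1-1/d}$ is necessary and sufficient, up to polylogarithmic factors.
\end{enumerate}
\end{corollary}

\head{Related Work.}
The closest earlier result that we know is the choice--memory trade-off of Alon, Gurel-Gurevich, and Lubetzky \cite{AGL10}; see also \cite{BM12}. When $n$ balls are placed in $n$ bins, with $\rho$ random choices per ball and $S$ bits of memory, the threshold for a near-perfect allocation is $S\rho\approx n$. This is the analogue of our case $d=1$. In higher dimensions each point must balance boxes of many shapes at once, and the number of choices enters only through its $d$th root. Suzuki and Goda \cite{SG25} study when a random sample contains an exact net, without a memory constraint. We are not aware of earlier memory lower bounds for the guarantee \eqref{eq:BJ}.

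\head{Roadmap.}
Section~\ref{sec:overview} explains the ideas informally, and Section~\ref{sec:prelim} collects notation and the results that we cite. We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower} and Theorem~\ref{thm:upper} in Section~\ref{sec:upper}.

\section{Overview}\label{sec:overview}

In this section we take $k=1$ and ignore logarithmic factors.

\subsection{The Lower Bound}

As in the time--space argument of Borodin and Cook \cite{BC82}, we cut the computation into epochs, each of which outputs a large multiple of $S$ points. Given the memory contents at the cuts, the epochs are independent, so their variances add.

To bound the variance of one epoch, run it twice with the same memory at both ends. If the two runs agree on all one-variable bumps of width $\delta$, then each coordinate of each point of the second run is within $O(\delta)$ of the corresponding coordinate of some point of the first. This confines the second run to a product set of volume $O(S\delta)^d$. When $\delta\ll 1/(S\rho^{1/d})$, too few samples fall in that set.

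\subsection{The Matching Algorithms}

The main case is $n=S\rho^{1/d}$. Write $n=2^h$ and $\rho=2^{da}$, so that $S=2^{h-a}$.

\head{Cantor Windows.}
With $\rho$ samples per point, we can insist on the values of $a$ binary digits in each coordinate. Prescribing the \emph{first} $a$ digits would make the $S$ points of an epoch cluster in a small cube. We instead prescribe $a$ \emph{evenly spaced} digits among the first $h$. The resulting window meets only about $S$ dyadic boxes of volume $1/n$, whatever their shape, so their discrepancies fit in memory. Moreover, about $n/S$ such windows together cover all these boxes evenly. The construction resembles digit interlacing \cite{Dic08}, although it serves a different purpose.

\head{Leaving Nothing to Remember.}
Ordinary thinning inside each window leaves random discrepancies of constant size. Once forgotten, these add up over the $n/S$ windows and spoil the coarse Haar coefficients. With unequal weights the remedy is simple: use batches of geometrically decreasing weight, each of which cancels the error of the previous one.

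With equal weights, we instead make the error of each window \emph{known in advance}. Consider the vector of box counts of a random set, and take its most likely value. The sets with exactly these counts form a spread family, so by \cite{FKNP21} a slightly larger random sample contains one of them. We call such count vectors \emph{templates}. A symmetry argument shows that mixtures of templates realize every nearly uniform density. This lets us plan, before seeing any samples, a list of templates whose errors cancel.

\section{Preliminaries}\label{sec:prelim}

\head{Basic Notation.}
Let $\ell=\lceil\log N\rceil$ and $M=(\ell+1)^d$, and let $\vol$ denote Lebesgue measure. A \emph{dyadic box of shape} $\bj\in\mathbb Z_{\ge0}^d$ is obtained by prescribing the first $\bj_i$ binary digits of coordinate $i$, for each $i$. Its volume is $2^{-|\bj|}$, where $|\bj|=\sum_i\bj_i$. For $0\le h\le\ell$, let $\mathcal D_h$ be the family of dyadic boxes of volume at least $2^{-h}$. These have at most $M$ shapes and include the whole cube. For a signed measure $\xi$ and a rule $\nu$, define
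\[
\|\xi\|_h=\max_{B\in\mathcal D_h}\frac{|\xi(B)|}{\vol(B)},\qquad
\Delta(\nu)=\sup_{B\text{ dyadic}}|\nu(B)-\vol(B)|.
\]
We write $\xi(f)=\int f\,d\xi$, and $\oplus$ for digitwise addition modulo two.

\head{Haar Functions.}
Let $\Psi$ range over the orthonormal tensor Haar basis, including the constant function. We say that $\Psi$ has shape $\bj$ if $\bj_i$ is the last digit of coordinate $i$ on which it depends, with $\bj_i=0$ if there is none. The support of $\Psi$ then consists of at most $2^d$ boxes of shape $\bj$, on each of which $\Psi=\pm\vol(\supp\Psi)^{-1/2}$. The supports of the Haar functions of one shape partition the cube. The Haar functions of shapes coordinatewise at most $\bj$ span the indicators of the boxes of shape $\bj$.

\begin{lemma}\label{lem:proj}
Let $\Pi_h\xi=\sum_\Psi\xi(\Psi)\Psi$, summed over the shapes with $|\bj|\le h$. Then $\int_B\Pi_h\xi=\xi(B)$ for all $B\in\mathcal D_h$, and $\|\Pi_h\xi\|_\infty\le M\|\xi\|_h$.
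\end{lemma}

\begin{proof}
The first claim follows by expanding the indicator of $B$ in the Haar basis. At a given point, each shape contributes one term to the sum, and that term has absolute value at most $\|\xi\|_h$.
\end{proof}

\head{Haar--Besov Seminorm.}
Let $\|f\|_{\mathsf H}^2=\sum_{\Psi\ne1}\langle f,\Psi\rangle^2/\vol(\supp\Psi)$, and let $f_\bs(\bz)=f((\bz+\bs)\bmod1)$.

\begin{theorem}[Chen, Jha, and Jiang \cite{CJJ26}]\label{thm:CJJ}
For $f\in L^2([0,1)^d)$ and a uniform $\bs\in[0,1)^d$, we have $\E\|f_\bs\|_{\mathsf H}^2=\Theta_d(\SO(f)^2)$.
\end{theorem}

\head{Scrambling and Nets.}
A \emph{random scrambling} $T$ maps the digit sequence $z$ of coordinate $i$ to $U_iz+b_i$ over $\mathbb F_2$. Here $U_i$ is a uniformly random lower triangular matrix with unit diagonal, $b_i$ is a uniformly random sequence, and all choices are independent. Each such map is invertible and preserves $\vol$. The next lemma is a form of the variance formula of Owen \cite{Owe97} and Matou\v{s}ek \cite{Mat98}.

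\begin{lemma}\label{lem:scramble}
For every rule $\nu$ and every $f\in L^2$, the error $\err(\nu,f\circ T)$ has mean zero and second moment at most $4^d\Delta(\nu)^2\|f\|_{\mathsf H}^2$.
\end{lemma}

\begin{proof}
Each point $T\bz$ is uniform. This gives mean zero and lets us expand $f$ in $L^2$. The Walsh functions $w$ are the parities of finite sets of digits. Those of shape $\bj$ form an orthonormal basis of the span of the Haar functions of shape $\bj$.

Write $U=(U_i)$ and $b=(b_i)$. Then $w\circ T=w(b)\cdot(w\circ U)$. The signs $w(b)$ are orthonormal random variables, and $w\circ U$ is a uniformly random Walsh function of the same shape as $w$. So the second moment is $\sum_{w\neq1}\langle f,w\rangle^2\,\E[\nu(w\circ U)^2]$. By a change of basis, $\E[\nu(w\circ U)^2]$ is the average of $\nu(\Psi)^2$ over the Haar functions of that shape. Finally, $\nu(\Psi)^2\le4^d\Delta(\nu)^2/\vol(\supp\Psi)$ for $\Psi\ne1$.
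\end{proof}

We also use Sobol' nets (see \cite[Chapter 4]{Nie92}). There is an integer $t=t(d)$ such that, for every $a\ge0$, an explicit set of $2^{a+t}$ points gives each box in $\mathcal D_a$ exactly its share of the points. Each point is computable from its index in time and space polynomial in $a+1$, for fixed $d$.

\head{Probabilistic Tools.}
We use Bernstein's inequality in the following form. Let $X$ be a sum of independent variables, each confined to an interval of length $m$, and suppose that $\operatorname{Var}X\le m\mu$. Then for $0<\varepsilon\le1$,
\begin{equation}\label{eq:bern}
\Pr[|X-\E X|>\varepsilon\mu/2]\le2\exp(-\varepsilon^2\mu/(10m)).
\end{equation}
We also need the spread lemma, which sharpens a result of \cite{ALWZ21}.

\begin{theorem}[Frankston, Kahn, Narayanan, and Park \cite{FKNP21}]\label{thm:spread}
There is an absolute constant $K_0$ with the following property. Let $r\ge2$, and let $\mathcal F$ be a nonempty family of subsets of a finite set $V$, each of size at most $r$. Suppose that every $C\subseteq V$ lies in at most $p^{|C|}|\mathcal F|$ members of $\mathcal F$. If $K_0\,p|V|\log r\le q\le|V|$, then a uniformly random $q$-element subset of $V$ contains a member of $\mathcal F$ with probability at least $3/4$.
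\end{theorem}

\section{The Lower Bound}\label{sec:lower}

\subsection{The Setup}

\head{Test Functions.}
Let $\|\cdot\|$ denote distance to the nearest integer. For $0<\delta\le1/2$, $i\in[d]$, and $u\in[0,1)$, let
\[
\phi_{i,u}(\bz)=\max\{0,\;1-\|\bz_i-u\|/\delta\}.
\]
Viewed as a function of one variable, $\phi=\phi_{i,u}$ has integral $\delta$ and satisfies $\|\phi\|_2^2=2\delta/3$ and $\|\phi'\|_2^2=2/\delta$. By Cauchy--Schwarz, $\SO(\phi_{i,u})^2\le\|\phi\|_2\|\phi'\|_2/(2\pi)\le1$.

\head{Epochs.}
Fix the random tape, and put
\[
s=\lceil40\Lambda S\rceil,\qquad m=\lfloor kn/s\rfloor+1 .
\]
Let $\tau_0=0$. Let $\tau_e$ be the first time by which at least $s$ samples have been committed after time $\tau_{e-1}$, or $N$ if there is no such time. There are at most $kn$ commitments, so $\tau_m=N$. \emph{Epoch} $e$ consists of the steps in $(\tau_{e-1},\tau_e]$ and may be empty. One step commits at most $S+1$ samples, so an epoch commits at most $2s$.

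Let $X_e$ be the sequence of samples read in epoch $e$. Let $Z_e$ consist of $\tau_e$ together with the state and the buffer at that time. The commitments of epoch $e$ are a function of $(Z_{e-1},X_e)$.

Since $\tau_{e-1}$ is a stopping time, the law of $(X_e,Z_e)$ given the past depends only on $Z_{e-1}$. Hence, given $Z=(Z_0,\dots,Z_m)$, the sequences $X_1,\dots,X_m$ are independent, and the law of $X_e$ depends only on $(Z_{e-1},Z_e)$. Let $(X_1',\dots,X_m')$ be a conditionally independent copy given $Z$. We call it the \emph{second run}. It has the same distribution as the first.

The following lemma says that conditioning on the memory can steer only $O(S)$ points of an epoch.

\begin{lemma}\label{lem:avoid}
Let $G_e\subseteq[0,1)^d$ be a set of volume at most $\gamma$ that is determined by $(Z_{e-1},X_e)$. The expected number of points of $G_e$ that the second run commits in epoch $e$ is at most
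\[
2\gamma\,\E[\tau_e-\tau_{e-1}]+5S .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}

We start with Bakhvalov's classical bump argument \cite{Bak59}, which does not involve memory. Take $\delta=1/(4n)$. For any rule on at most $n$ points, $\phi_{1,u}$ vanishes on its support for at least half of all $u$. So some $u$ has $\E[\err(\nu_1,\phi_{1,u})^2]\ge1/(32n^2)$. This proves the theorem if $L=n$. It also does so if $kn<s$, because then $L\ge n/(40\Lambda)$.

Assume from now on that $L=S\rho^{1/d}$ and $kn\ge s$, so that $m\le2kn/s$. Set
\[
\gamma=\frac1{8\Lambda\rho},\qquad\delta=\frac{\gamma^{1/d}}{8s}=\Omega\Bigl(\frac1{\Lambda^2L}\Bigr).
\]

\head{Half of the Weight Is Isolated.}
Let $\bz'$ be a point committed by the second run in epoch $e$. Call it \emph{$i$-isolated} if $\|\bz_i'-\bz_i\|>2\delta$ for every point $\bz$ committed by the first run in that epoch. Call it \emph{isolated} if this holds for some $i$.

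The points of epoch $e$ that are not isolated lie in a product set $G_e$, determined by $(Z_{e-1},X_e)$, of volume at most $(2s\cdot4\delta)^d=\gamma$. By Lemma~\ref{lem:avoid}, their expected number over all epochs is at most
\[
2\gamma N+5Sm\le\frac{kn}{4\Lambda}+\frac{kn}{4\Lambda}.
\]
Each has weight at most $\Lambda/n$, and the total weight is $k$. So the isolated points have expected total weight at least $k/2$. There are at most $kn$ of them. Writing $w(\bz')$ for the weights, Cauchy--Schwarz and Jensen's inequality give
\begin{equation}\label{eq:isolated}
\E\sum_{\bz'\text{ isolated}}w(\bz')^2\ge\frac{k}{4n}.
\end{equation}

\head{Isolated Points Create Variance.}
Let $F_e(c,i,u)$ be the contribution of epoch $e$ to $\nu_c(\phi_{i,u})$, and let $F_e'(c,i,u)$ be the same quantity for the second run. By conditional independence,
\begin{equation}\label{eq:variance}
\E[\err(\nu_c,\phi_{i,u})^2]\ge\E\operatorname{Var}\bigl(\nu_c(\phi_{i,u})\mid Z\bigr)
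=\frac12\sum_e\E\bigl[(F_e'(c,i,u)-F_e(c,i,u))^2\bigr].
\end{equation}
If $\phi_{i,u}$ is positive at an $i$-isolated point of epoch $e$, then $F_e(c,i,u)=0$. As all weights are nonnegative, it follows that
\[
(F_e'(c,i,u)-F_e(c,i,u))^2\ge\sum_{\bz'}w(\bz')^2\phi_{i,u}(\bz')^2,
\]
where the sum is over the $i$-isolated points committed to rule $c$ in epoch $e$. Integrating over $u$ and applying \eqref{eq:isolated} and \eqref{eq:variance}, we obtain
\[
\sum_{c=1}^k\sum_{i=1}^d\int_0^1\E[\err(\nu_c,\phi_{i,u})^2]\,du\ge\frac12\cdot\frac{2\delta}3\cdot\frac k{4n}.
\]
The width $\delta$ does not depend on the random tape, so this still holds after averaging over the tape. Thus some $(c,i,u)$ has mean squared error at least $\delta/(12dn)$, which proves the theorem. \qed

\medskip
The test functions depend on one variable and have total variation $2$. For $\Lambda=1$, Koksma's inequality therefore shows that the unnormalized star discrepancy of some output has second moment $\Omega(n/(dL))$.

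\subsection{Proof of Lemma~\ref{lem:avoid}}

Condition on $Z_{e-1}$. Let $Y$ be the discrete part of $Z_e$: the time, the state, and the set of buffered indices. The number of its possible values is at most $N\cdot2^S\cdot(N+1)^{S/\log N}\le2^{4S}$. A value $y$ determines the set $I_y$ of indices read in the epoch, and the subset $J_y\subseteq I_y$ that is buffered at its end. Given $Z_{e-1}$, knowing $Z_e$ is the same as knowing $Y$ and $V=(\bx_t)_{t\in J_Y}$.

Let $p_y(v)$ be the probability that $Y=y$ when the samples indexed by $J_y$ are fixed to $v$ and those indexed by $I_y\setminus J_y$ are uniform. Then $(Y,V)$ has density $p_y(v)$. Therefore $\E[1/p_Y(V)]\le2^{4S}$, and Jensen's inequality gives $\E\log(1/p_Y(V))\le4S$.

Now condition also on $(Y,V)=(y,v)$ and on $X_e$. This fixes $G_e$. The samples of the second run indexed by $I_y\setminus J_y$ have joint density at most $1/p_y(v)$. So the number $R$ of them in $G_e$ satisfies $\E[2^R]\le(1+\gamma)^{|I_y|}/p_y(v)$, and hence
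\[
\E[R]\le2\gamma|I_y|+\log(1/p_y(v)).
\]
Every other sample committed in the epoch comes from its initial buffer, which holds at most $S$ samples. Taking expectations completes the proof. \qed

\section{Algorithms and Analysis}\label{sec:upper}

\head{Roadmap.}
Section~\ref{sec:reduce} deduces Theorem~\ref{thm:upper} from the following proposition. Section~\ref{sec:tools} introduces two tools used by both algorithms. We then prove the weighted case in Section~\ref{sec:weighted} and the equal-weight case in Section~\ref{sec:equal}.

\begin{proposition}\label{prop:core}
There is a $\Gamma=\Ot(1)$ such that the following holds for all integers $1\le n\le N$ and $a\ge0$. A one-pass algorithm that reads at most $\Gamma n2^{da}$ samples, and uses space $\Gamma(1+n2^{-a})$, outputs a rule $\nu$ on at most $n$ points with
\[
\Pr[\Delta(\nu)>\Gamma/n]\le N^{-2}.
\]
The algorithm can be chosen to have either property (a) or property (b) of Theorem~\ref{thm:upper}.
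\end{proposition}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:reduce}

Draw a scrambling $T$ and a uniform shift $\bs$ from the random tape. Run the algorithm of Proposition~\ref{prop:core}, with a size parameter $n'\le N$, on the points $T^{-1}((\bx_t-\bs)\bmod 1)$, and commit the corresponding original samples. The transformed points are uniform and independent of $(T,\bs)$. So the rule $\nu$ computed from them is independent of $(T,\bs)$, and the error of the committed rule is $\err(\nu,f_\bs\circ T)$. We always have $\Delta(\nu)\le1$. By Lemma~\ref{lem:scramble} and Theorem~\ref{thm:CJJ}, the error has mean zero and second moment $\Ot(\SO(f)^2/n'^2)$.

Choose $C$ so that $S,\rho\ge2\Gamma$. Let $a$ be the largest integer with $\Gamma2^{da}\le\rho$, and let
\[
n_0=\lfloor2^aS/(2\Gamma)\rfloor=\widetilde\Omega_d(S\rho^{1/d}).
\]
Write $n$ as a sum of $\lceil n/n_0\rceil=\Ot(n/L)$ positive integers $n'\le n_0$. For each of them, run the above procedure on a fresh segment of the stream with fresh randomness, and multiply its weights by $n'/n$. The errors are independent and have mean zero, so the combined rule has mean squared error
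\[
\Ot(n/L)\cdot\Ot(\SO(f)^2/n^2)=\Ot(\SO(f)^2/(nL)).
\]
This uses space at most $\Gamma(1+n_02^{-a})\le S$ and at most $\Gamma n2^{da}\le N/k$ samples. Repeating it $k$ times proves the theorem. \qed

\subsection{Windows and the Halving Scheme}\label{sec:tools}

\head{Windows.}
Fix integers $0\le a\le h\le\ell$. Call a digit position $p\in[h]$ \emph{pinned} if $\lfloor pa/h\rfloor>\lfloor(p-1)a/h\rfloor$, and call all other positions \emph{free}. (If $h=0$, nothing is pinned.) A \emph{window} $W$ is obtained by prescribing the pinned digits of every coordinate. The windows have volume $2^{-da}$ and partition the cube. Let $\mu_W$ be the uniform probability measure on $W$.

For $1\le j\le h$, exactly $\lfloor ja/h\rfloor$ of the first $j$ positions are pinned. Summing over the coordinates gives the key property:
\begin{equation}\label{eq:digits}
\text{a box in $\mathcal D_h$ prescribes at most $a$ pinned and at most $h-a+d$ free digits.}
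\end{equation}
Consequently,
\begin{equation}\label{eq:window}
\text{$W$ meets at most $M2^{h-a+d}$ boxes $B\in\mathcal D_h$, and each has $\mu_W(B)\le2^a\vol(B)$.}
\end{equation}

\head{The Halving Scheme.}
Put $H=d\ell+1$ and $\varepsilon=1/(40HM)$. Given levels $h_0\ge h_1\ge\cdots$, we approximate $\vol$ by a sum $\sum_r2^{-r}\omega_r$, where the measure $\omega_r$ is chosen in round $r$. Define
\[
\xi_0=0,\qquad g_r=\Pi_{h_r}\xi_r,\qquad\xi_{r+1}=2\bigl(\xi_r+\tfrac12\vol-\omega_r\bigr).
\]
By induction,
\begin{equation}\label{eq:halving}
\vol-\sum_{i<r}2^{-i}\omega_i=2^{-r}(\vol+\xi_r).
\end{equation}
Round $r$ is \emph{successful} if
\begin{equation}\label{eq:success}
\bigl\|\omega_r-(\tfrac12+g_r)\vol\bigr\|_{h_r}\le\varepsilon/2 .
\end{equation}
By Lemma~\ref{lem:proj}, a successful round ensures that
\begin{equation}\label{eq:invariant}
\|\xi_{r+1}\|_{h_r}\le\varepsilon\qquad\text{and}\qquad\|g_{r+1}\|_\infty\le M\varepsilon=1/(40H).
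\end{equation}

In both algorithms, $K$ denotes a sufficiently large power of $\ell$, with exponent depending only on $d$. If $n<K$, Proposition~\ref{prop:core} follows by taking the first $n$ samples. So we assume that $n\ge K$.

\subsection{The Explicit Algorithm with Positive Weights}\label{sec:weighted}

\head{The Setup.}
Let $h=\lfloor\log(n/K)\rfloor$, replace $a$ by $\min(a,h)$, and put $h'=h-a+d\le\ell$. Each of the $2^{a+t}$ points of a Sobol' net defines a window, by using the first $a$ digits of each of its coordinates as the pinned digits. By \eqref{eq:digits}, the average of $\mu_W(B)$ over these windows equals $\vol(B)$ for every $B\in\mathcal D_h$.

Deleting the pinned digits identifies $(W,\mu_W)$ with the unit cube. By \eqref{eq:digits}, each box of $\mathcal D_h$ that meets $W$ becomes a box of $\mathcal D_{h'}$. Let $b$ be the least power of two above $C_1\ell\,2^{h'}/\varepsilon^2$, where $C_1=C_1(d)$ is large.

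\head{Algorithm Description.}
Process these windows one at a time, devoting $2\ell b\,2^{da}$ samples to each.
\begin{enumerate}
\item Ignore the samples outside the current window, and view the others as points of the unit cube.
\item Run $\ell$ rounds of the halving scheme, all at level $h'$. In round $r$, the measure $\omega_r$ gives mass $(\frac12+g_r(\bz))/b$ to each of the next $b$ points $\bz$. Commit each of these samples on arrival, with this mass multiplied by $2^{-r}2^{-(a+t)}$.
\item Abandon the window if a round is unsuccessful or its samples run out.
\end{enumerate}
At the end, share the missing weight equally among $\lceil n/2\rceil$ further samples.

\begin{proof}[Proof of Proposition~\ref{prop:core} with property (b)]
By \eqref{eq:invariant}, every round that is started has $\frac14\le\frac12+g_r\le\frac34$. So the weights are positive. By \eqref{eq:halving}, no window receives more than its share $2^{-(a+t)}$ of the total weight. The windows use at most $2^{a+t}\ell b=\Ot(2^h)$ points, which is at most $n/2$ for large $K$. Each of these has weight at most $2^{-h}\le2K/n$. At most $2n2^{da}$ samples are read.

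For a round and a box $B\in\mathcal D_{h'}$, apply \eqref{eq:bern} with $m=1/b$ and $\mu=\vol(B)$. The box violates \eqref{eq:success} with probability at most $2e^{-C_1\ell/10}$. A window receives fewer than $\ell b$ samples with probability at most $e^{-\ell b/4}$. By a union bound, with probability at least $1-N^{-2}$ no window is abandoned.

In that case, \eqref{eq:halving} shows that before the last step every $B\in\mathcal D_h$ has weight between $\vol(B)-2^{1-\ell}$ and $\vol(B)$. In particular, the last step adds total weight at most $2^{1-\ell}\le2/n$. Every smaller dyadic box lies in one of volume $2^{-h}$. Hence $\Delta(\nu)=O(K/n)$.

Apart from a few counters, the algorithm stores only the values of $\xi_r$ and $\omega_r$ on $\mathcal D_{h'}$ for the current round. These are $\Ot(2^{h-a})$ dyadic rationals with $O_d(\ell^2)$ bits each. Processing a sample accesses $\Ot(1)$ of them, and the work at the end of a round is $\Ot(b)$.
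\end{proof}

This algorithm reads only the first $\ell$ digits of each coordinate. The scrambling in Section~\ref{sec:reduce} is triangular, so it also costs $\Ot(1)$ operations per sample.

\subsection{The Algorithm with Equal Weights}\label{sec:equal}

Fix $0\le a\le h\le\ell$ for now. A \emph{cell} is a dyadic cube of side $2^{-h}$. The \emph{profile} of a finite set $A$ is the vector $y=(|A\cap B|)_{B\in\mathcal D_h}$, and we write $|y|=|A|$. For a large constant $C_2=C_2(d)$, put
\[
\beta=\frac1{16H},\qquad s=C_2\,\ell M2^{h-a},\qquad q=\bigl\lceil K_0(2s/\beta)\log(2s)\bigr\rceil=\Ot(s),
\]
where we may assume that $K_0\ge1$.

\begin{definition}[Template]
A profile $y$ is a template for a window $W$ if:
\begin{enumerate}
\item[(i)] $s/2\le|y|\le2s$;
\item[(ii)] $y_B\le(2s/\beta)\,2^a\vol(B)$ for all $B\in\mathcal D_h$; and
\item[(iii)] with probability at least $1/2$, a set of $q$ independent samples from $\mu_W$ has a subset with profile exactly $y$.
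\end{enumerate}
\end{definition}

There are finitely many templates. A digital shift $\bz\mapsto\bz\oplus\bg$ permutes the windows and the boxes of each shape, so it maps templates to templates.

\subsubsection{Every Dense Set Supports a Template}

The following maximality argument plays the role that extracting a kernel plays in proofs of the sunflower lemma \cite{ALWZ21}.

\begin{lemma}\label{lem:mode}
Every union of cells $E$ with $\vol(E)\ge\beta$ contains a finite set whose profile is a template.
\end{lemma}

\begin{proof}
Choose a window $W$ with $\mu_W(E)\ge\beta$. Subdivide its cells into a set $V$ of very small equal cubes, and identify each of these with its center. Form a random set $A$ by including each element of $V\cap E$ independently with probability $\lambda=s/|V\cap E|$. For a fine enough subdivision, $\lambda\le1/2$.

Let $y$ be a most likely profile of $A$, and let $\mathcal F$ be the family of subsets of $V\cap E$ with profile $y$. These subsets have the same size, so they are equally likely.

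Fix $C\subseteq V$. On the members of $\mathcal F$ that contain $C$, deleting $C$ is injective and multiplies the probability by $((1-\lambda)/\lambda)^{|C|}$. The resulting sets share one profile, which is no more likely than $y$. Therefore
\begin{equation}\label{eq:spread}
\Pr[C\subseteq A\mid A\in\mathcal F]\le(2\lambda)^{|C|}.
\end{equation}
Summing \eqref{eq:spread} over the singletons in $B\cap E$ gives $y_B\le2s\,\mu_W(B\cap E)/\mu_W(E)$. This proves $|y|\le2s$ and, with \eqref{eq:window}, property (ii).

Let $D=M2^{h-a+d}$. By \eqref{eq:window}, the subsets of $W$ of size at most $2s$ have at most $(2s+1)^D$ profiles. Also $\Pr[|A|\le2s]\ge1/2$. Thus $y$ has probability at least $\frac12(2s+1)^{-D}$. For large $C_2$ this exceeds $e^{-s/8}\ge\Pr[|A|\le s/2]$, which proves (i).

Finally, apply Theorem~\ref{thm:spread} with $p=2\lambda$, noting that $p|V|\le2s/\beta$. For a fine enough subdivision, $q$ samples from $\mu_W$ fall in distinct small cubes with probability at least $3/4$. Given this, they define a uniformly random $q$-element subset of $V$. Since $(3/4)^2\ge1/2$, property (iii) follows.
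\end{proof}

\subsubsection{Templates Realize Every Nearly Uniform Density}

Lemma~\ref{lem:mode} gives no lower bound on the count of any particular small box. We recover local control by symmetry: a sparse obstruction can be made dense by superposing shifted copies of it.

\begin{lemma}\label{lem:hull}
Let $p$ be a probability density with $\|p-1\|_\infty\le1/(5H)$. Then $(\int_Bp)_{B\in\mathcal D_h}$ is a convex combination of the vectors $y/|y|$, where $y$ ranges over the templates.
\end{lemma}

\begin{proof}
Suppose not. By separation, there is a linear combination $F$ of the indicators of the boxes in $\mathcal D_h$ such that, on every set whose profile is a template, the average of $F$ is less than $\int Fp$. After subtracting a constant we may assume that $\int F=0$. Templates exist by Lemma~\ref{lem:mode}, so $F\ne0$. Let $u=\|F\|_1/2$, which is the integral of both the positive and the negative part of $F$. Then
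\begin{equation}\label{eq:sep}
\text{every such average is less than }\int F\cdot(p-1)\le\frac{2u}{5H}.
\end{equation}

The function $F$ is constant on each of the $2^{dh}$ cells. Sort its values as $F_1\ge F_2\ge\cdots$. Since $\sum_{i\le2^{dh}}1/i\le H$, some $i$ satisfies $F_i\cdot i2^{-dh}\ge u/H$. Thus $\alpha=F_i>0$ and $\pi=\vol\{F\ge\alpha\}$ satisfy $\alpha\pi\ge u/H$. Let
\[
J=1+\lfloor1/(4H\pi)\rfloor,\qquad\text{so that}\qquad 1/(4H)\le J\pi\le5/4 .
\]

Choose independent uniform digital shifts $\bg_1,\dots,\bg_J$ of the first $h$ digits of each coordinate. For fixed $\bz$, the values $F(\bz\oplus\bg_j)$ are independent and distributed as $F$ at a uniform point. For each $j$, consider the event that the $j$th value is at least $\alpha$, all the others are less than $\alpha$, and their negative parts sum to at most $\alpha/2$. By a union bound and Markov's inequality, its probability is at least
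\[
\pi\Bigl(1-(J-1)\pi-\frac{2(J-1)u}{\alpha}\Bigr)\ge\pi\Bigl(1-\frac14-\frac12\Bigr).
\]
These $J$ events are disjoint. Hence, for some choice of the shifts, the set
\[
E=\Bigl\{\bz:\ \sum_{j=1}^JF(\bz\oplus\bg_j)\ge\alpha/2\Bigr\}
\]
has volume at least $J\pi/4\ge\beta$.

By Lemma~\ref{lem:mode}, the profile of some $A\subseteq E$ is a template. The same is then true of each $A\oplus\bg_j$. On at least one of these sets, the average of $F$ is at least $\alpha/(2J)\ge2\alpha\pi/5\ge2u/(5H)$. This contradicts \eqref{eq:sep}.
\end{proof}

\begin{lemma}\label{lem:round}
Let $n'\ge K2^h$ be real, and let $\|g\|_\infty\le1/(40H)$. There is a list of templates whose sum $Y$ satisfies
\[
\Bigl|Y_B-n'\int_B(\tfrac12+g)\Bigr|\le\frac\varepsilon2\,n'\vol(B)\qquad\text{for all }B\in\mathcal D_h .
\]
\end{lemma}

\begin{proof}
After normalization, $\frac12+g$ satisfies the hypothesis of Lemma~\ref{lem:hull}. So the target vector can be written as $\sum_yc_yy$ with $c_y\ge0$. Round each $c_y$ independently to an adjacent integer, preserving its mean.

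By property (ii), we may apply \eqref{eq:bern} to $Y_B$ with $m=(2s/\beta)2^a\vol(B)$ and $\mu=n'\vol(B)$. Indeed, the variance is at most $\sum_yc_yy_B^2\le m\mu$. The ratio $\mu/m$ is at least $\beta K/(2C_2\ell M)$. For large $K$, a union bound over the at most $M2^\ell$ boxes shows that some rounding works.
\end{proof}

\subsubsection{Planning and Execution}

\begin{proof}[Proof of Proposition~\ref{prop:core} with property (a)]
Let $h_0=\lfloor\log(n/K)\rfloor$. For $r=0,\dots,h_0$, put
\[
h_r=h_0-r,\qquad a_r=\min(a,h_r),\qquad n_r=n2^{-r}.
\]
Note that $K\le n_r2^{-h_r}<2K$.

\head{The Plan.}
We run the halving scheme before seeing any samples. In round $r$, apply Lemma~\ref{lem:round} with the parameters $(h_r,a_r)$ and with $n'=n_r$ and $g=g_r$. Take any point sets realizing the resulting templates, and let $\omega_r$ give mass $1/n_r$ to each of their points. The round is successful, so \eqref{eq:invariant} allows us to continue.

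The measure $2^{-r}\omega_r$ gives each point weight $1/n$. Because the levels decrease, $g_{r+1}$ depends only on the templates chosen so far, and not on the sets realizing them. Thus all rounds are successful for \emph{every} realization of the final list. By \eqref{eq:halving}, applied to the whole cube, the list prescribes between $n-2K$ and $n$ points.

\head{The Algorithm.}
Process the templates in order. For a template $y$ of round $r$, with window $W$ and parameters $s$ and $q$, proceed as follows.
\begin{enumerate}
\item Read $8\ell q\,2^{da_r}$ samples, and buffer the first $4\ell q$ that lie in $W$.
\item If a subset of the buffer has profile $y$, commit one such subset. Then empty the buffer.
\end{enumerate}
At the end, commit further samples until there are exactly $n$.

The buffer fails to fill with probability at most $e^{-\ell q}\le N^{-4}$. By property (iii), a full buffer has no suitable subset with probability at most $2^{-4\ell}\le N^{-4}$. There are at most $n$ templates, so all of them are realized with probability at least $1-N^{-2}$.

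By property (i), $q=\Ot(|y|)$. Hence the algorithm reads $\Ot(n2^{da})$ samples in total. It stores one counter and $\Ot(2^{h_r-a_r})=\Ot(1+n2^{-a})$ samples.

\head{The Discrepancy.}
Suppose that all templates are realized. Let $B$ be a dyadic box of volume $2^{-j}$, and let $r=\max(0,h_0-j+1)$. By \eqref{eq:halving} and \eqref{eq:invariant}, the number of points that the first $r$ rounds place in $B$ differs from $n\vol(B)$ by at most $2n2^{-r-j}\le2K$.

For each later round $i$, the box $B$ lies in a dyadic box of volume $2^{-h_i}$. By \eqref{eq:success}, that box receives at most $n_i2^{-h_i}\le2K$ points in round $i$. The last step adds at most $2K$ points. Therefore $n\Delta(\nu)=O(K\ell)$, as required.
\end{proof}

\end{document}
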